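# Clonal moments determine generic networks of binary fate decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariances of clonal barcode counts can reveal a lineage tree, but real tissues often reach one cell type by several routes. We ask whether a single round of barcoding determines the whole network of routes. We consider branching processes, run to completion, in which each hidden progenitor state feeds two other states. The joint offspring distributions are unknown, sister fates may be dependent, and barcodes may enter an unknown mixture of progenitors. We prove that a network with $N$ progenitors is determined, among such networks of no greater size, by the moments of mature cell counts up to order $4N(N+1)$. This holds for almost all offspring moments, provided the networks are *reduced*, a graph condition that permits cycles and any number of cross-tree transitions. For acyclic networks with one founder state, the condition excludes just two local patterns, and no clonal data can establish the presence of either. We also show that moments up to order $N-2$ can be insufficient.

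clonal barcodes | branching processes | differentiation networks | identifiability

A static barcode records which cells share an ancestor. It says nothing directly about the states through which they passed. Weinreb and Klein (1) showed that fluctuations between clones can supply some of this information. When differentiation follows a tree and sister cells choose their fates independently, normalized covariances of mature cell counts recover the tree. They also derived the signature of one cross-tree transition. Their simulations became unreliable with two or three transitions, and they left general topologies as an open problem.

Other approaches fit a specified model or require richer data. Perié et al. (2) fitted pathway models to barcode data and found support for routes outside the classical blood hierarchy. Xu et al. (3) estimated rates in tree-shaped Markov models by matching correlations. Quantitative fate mapping (4) and Carta (5) start from cell phylogenies, which one static label does not provide. In the related study of species networks, identifiability has been proved for restricted graph classes under parametric models (6).

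The mathematical difficulty is that the generating function of a clone is a composition of unknown multivariate functions along an unknown graph. Compositions along trees have been characterized by differential equations (7), and compositions along feedforward networks of small enough fan-in are known to satisfy some such equations (8). Uniqueness theorems for neural networks use a univariate activation applied to a linear form (9, 10). Results for multivariate node functions take the graph as given and measure its nodes (11). To our knowledge, none of this work recovers a hidden network with convergent paths and unrestricted bivariate node functions.

Here we solve this problem for reduced networks of binary decisions with generic offspring distributions. Moments of order quadratic in the number of progenitors determine the smallest such network that explains the data. They also determine the fate bias of every progenitor that has a parent. Three measured cell types can suffice, however many progenitors lie above them.

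> **Significance**
>
> Clonal barcoding is used to argue that a cell type has more than one developmental origin. Such arguments presuppose that different networks produce different clone statistics. We prove this for almost all branching processes built from two-way fate decisions, under an explicit nonredundancy condition and among explanations no larger than the true one. We also show why covariances alone cannot do the job.

## Results

**Generative Model of Differentiation on a Network.** A *network* has mature types $1,\dots,n$, with $n\ge3$, and a set $V$ of $N$ unobserved progenitors. Both are called states. Each progenitor $v$ has a set $\mathrm{ch}(v)$ of two distinct children other than itself, and has a directed path to a mature type. Mature types have no children. States may have any number of parents, and cycles are allowed.

A cell entering $v$ eventually sends a random pair of cell numbers $(Y_1,Y_2)$ to the two children, independently of other cells. The joint distribution $D_v$ of this pair is arbitrary, subject to having finite moments of the orders used. It can incorporate death, asymmetric division, transient self-renewal, expansion of committed cells and independent sampling of mature cells.

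Let $p_{vw}>0$ be the mean number sent to the child $w$, and put $p_{vw}=0$ for other $w$. We assume that the matrix $p=(p_{vw})_{v,w\in V}$ has spectral radius below 1. This is automatic when there are no cycles.

Barcodes enter the progenitors in proportion to unknown weights $\rho_v\ge0$. Every state is assumed reachable from a state of positive weight. For each clone we observe only the final mature counts $X_1,\dots,X_n$.

**Calculation of Moments.** Following ref. 1, we use generating functions, centered here so that their coefficients are scaled factorial moments:

$$f_v(t_1,t_2)=\mathbb E\,(1+t_1)^{Y_1}(1+t_2)^{Y_2}-1,\qquad F_v(u)=\mathbb E_v\prod_i(1+u_i)^{X_i}-1 .$$

The subscript on $\mathbb E_v$ gives the starting state. The branching property yields

$$F_i=u_i\ \ (i\text{ mature}),\qquad F_v=f_v(F_a,F_b)\ \ (\mathrm{ch}(v)=\{a,b\}). \tag{1}$$

The *clonal moments up to order $M$* are the coefficients of $\Phi=\sum_v\rho_vF_v$ through degree $M$. We do not normalize $\rho$. Discarding undetected clones multiplies all these moments by one constant, so the number of such clones need not be known.

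The linear part $\ell_v$ of $F_v$ lists the mean output of $v$. Its direction is the *fate bias* of $v$.

Let $\theta$ collect the coefficients of all the $f_v$ in degrees 1 through $M$. We call the network *generic* if these numbers are algebraically independent over $\mathbb Q(\rho)$. For each $\rho$, this excludes a set of $\theta$ of Lebesgue measure zero. Distributions with full support on $\{0,\dots,M\}^2$ already realize an open set of $\theta$.

**Transitions That Cannot Be Detected.** A set of states *screens* a progenitor $v$ if it meets every path from a child of $v$ to a mature type. Paths include their endpoints, may have length zero, and may revisit states.

**Definition.** A network is *reduced* if:

(i) for every progenitor $v$, the only set of at most two states that screens $v$ is $\mathrm{ch}(v)$;

(ii) no parentless progenitor has the same children as another progenitor.

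Every binary tree is reduced. So is a cycle of three progenitors that each also feed a different mature type. Condition (ii) is automatic in an acyclic network with one parentless state, because a second state with the same children would lie on a cycle.

Without cycles, condition (i) is local. A *shortcut* at $v$ means that one child of $v$ is also a child of the other. A *twin split* at $v$ means that its two children are progenitors with the same children.

**Proposition 1.** *An acyclic network satisfies (i) if and only if it has no shortcut and no twin split. Every acyclic network labeled in a single state has the same clone distribution as a reduced network with no more progenitors. This reduced form is obtained by bypassing the two patterns, and it is generic if the original network is.*

Thus, once sister fates may be dependent, clonal data cannot establish that either pattern is present.

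**Network Reconstruction.** Our main result says that the reduced network can be recovered. Primes mark the quantities of a competing network, which need not be generic.

**Theorem 2.** *Let $M\ge4N(N+1)$ be even, and let $\mathcal N$ be a generic reduced network with $N$ progenitors. Let $\mathcal N'$ be any network on the same mature types, with $N'\le N$ progenitors and the same clonal moments up to order $M$. Then $N'=N$. If $\mathcal N'$ satisfies (i), the following also hold.*

*(a) There is an isomorphism $v\mapsto v'$ of the two directed graphs that fixes every mature type.*

*(b) Every state $v$ that has a parent has the same fate bias as $v'$.*

*(c) For these states there are univariate polynomials $g_v$, with $g_v(0)=0$ and positive linear coefficient, and equal to the identity for mature types, such that*

$$f'_{v'}\big(g_a(t_1),g_b(t_2)\big)=g_v\big(f_v(t_1,t_2)\big)$$

*through degree $\lfloor M/(2N)\rfloor$, whenever $v$ has a parent and has children $a,b$.*

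Part (b) quantifies alternative routes. In the identity $\ell_v=p_{va}\ell_a+p_{vb}\ell_b$, the three directions fix the two summands up to a common factor. They therefore fix the share of each mature type that $v$ produces through each child. If labeling is known to occur in one state, that state's bias is given by the observed means, so these shares are known throughout the network.

Part (c) recovers offspring moments up to one change of variable per state. Some such freedom is unavoidable, since growth on arrival in an unlabeled state can be assigned either to that state or to its parents.

The proof is in the *Appendix*. It examines how the moments respond when one offspring distribution is perturbed. Each decision contributes a space of functions of two variables, and a competing network must reproduce all these responses. With at most $N$ decisions it has too few spare dimensions to misplace any of them. Second-order terms then show which decisions share a state, and positivity of mean cell counts orients the edges. Counting coefficients of superpositions goes back to Hilbert (12). Comparing tangent spaces by means of differential operators is standard in the study of sums of powers (13).

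**Limits of Low-Order Moments.** No fixed order works for all networks.

**Theorem 3.** *For each $N\ge3$ there is a reduced acyclic network with $N$ progenitors, three mature types and one labeled state that has the following property. On a nonempty open set of its realizable parameters, its clonal moments up to order $N-2$ equal those of a reduced network with $N-1$ progenitors.*

The best possible order in Theorem 2 thus lies between $N-1$ and $4N(N+1)$. For $N=4$, the example has two cross-tree transitions but the exact means and covariances of a network with one.

**Recipe for Model Selection.** Fix a bound $N_0$ and put $M=4N_0(N_0+1)$. For each graph that satisfies (i) and has at most $N_0$ progenitors, fix a compact set of admissible parameters $(\theta,\rho)$. Given $B$ independent detected clones:

1. Compute the empirical clonal moments up to order $M$.
2. Retain the graphs that can match all of them to within $B^{-1/3}$.
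3. Report a retained graph with the fewest progenitors.

**Corollary 4.** *Suppose the true network is generic and reduced, has at most $N_0$ progenitors, and has finite offspring moments of order $2M$. Suppose its parameters, with $\rho$ scaled to describe a detected clone, lie in the chosen set. Then almost surely the reported graph is correct for all sufficiently large $B$.*

## Discussion

Weinreb and Klein (1) identified three ways in which data can depart from their tree model: labeling at several stages, self-renewal, and multiple routes to one cell type. Theorem 2 accommodates all three together for generic reduced networks of binary decisions, provided clones run to completion with finite moments. It also allows dependent sister fates and cycles that satisfy (i). For generic acyclic networks labeled in one state, Proposition 1 and Theorem 2 together show that the data determine the reduced form.

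The result has limits. It does not cover irreducibly multiway decisions, interactions between cells, or snapshots of a tissue in steady turnover. It gives no guarantee when the true parameters lie in a special family of measure zero, such as exactly binomial partitioning. Finally, it concerns the information in the data. High moments are hard to estimate, and we do not claim a practical sample size or an efficient search. Theorem 3 shows that any method based on moments must use growing orders if it is to handle all networks.

## Appendix

### A. Moments and Proof of Proposition 1

To justify Eq. 1 when there are cycles, count only the mature cells produced within $g$ steps. The resulting series are obtained by iterating Eq. 1, and their coefficients increase with $g$. The degree-$k$ coefficients obey a linear recursion with matrix $p$, whose forcing term is a polynomial in lower-degree coefficients. They are bounded by induction on $k$. Monotone convergence gives finite moments and Eq. 1.

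We henceforth truncate each $f_v$ after degree $M$, which leaves $\Phi$ unchanged through degree $M$. Eq. 1 then has a unique solution in formal power series without constant terms, since in each degree it is a linear system with matrix $I-p$. Put $G=(I-p)^{-1}$.

*Proof of Proposition 1.* In either pattern, the children $\{a,b\}$ of a child of $v$ screen $v$, so (i) fails.

Conversely, suppose $C\ne\mathrm{ch}(v)$ screens $v$ and $|C|\le2$. Let $W$ consist of $v$ and all states reachable from its children by paths avoiding $C$. Members of $W$ are progenitors, and their children lie in $W\cup C$. Number the states so that children precede parents, and take the first $w\in W$ with $\mathrm{ch}(w)\neq C$. Each child of $w$ either lies in $C$ or has children $C$, and they do not both lie in $C$. This is a shortcut or a twin split.

To bypass a pattern at $v$, give $v$ the children $\{a,b\}$. Replace $f_v$ by $f_v(t_1,f_w(t_1,t_2))$ for a shortcut through $w$, or by $f_v(f_{w_1},f_{w_2})$ for twins $w_1,w_2$. This describes a valid offspring distribution and preserves the clone distribution.

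For generic means the substitution has invertible linear part. It therefore acts on the coefficients of $f_v$ by an invertible linear map defined over the field generated by the other parameters, so genericity is preserved.

Each bypass lowers the sum of the numbers of the children of $v$, so the procedure terminates. After unreachable states are deleted, only the labeled state is parentless, and (ii) holds. ∎

### B. The Planes of a Reduced Network

In Sections B–E, $\mathcal N$ and $\mathcal N'$ are as in Theorem 2. For a progenitor $v$ with children $a,b$, put $P_v=\mathrm{span}(\ell_a,\ell_b)$.

**Lemma 1.** *In $\mathcal N$:*

*(a) Distinct states have linearly independent forms $\ell$.*

*(b) $\ell_c\in P_v$ if and only if $c\in\mathrm{ch}(v)$ or $\mathrm{ch}(c)=\mathrm{ch}(v)$.*

*(c) $P_v=P_w$ if and only if $\mathrm{ch}(v)=\mathrm{ch}(w)$.*

*Proof.* We use the classical link between disjoint paths and generic rank (14). If $k$ states have vertex-disjoint paths to mature types, their forms are independent. Indeed, the relevant minor is a rational function of the means, and it equals $\pm1$ when the edges of these paths have mean 1 and all other edges have mean 0. So if $k$ forms are dependent, Menger's theorem gives a set of at most $k-1$ states that meets all paths from the $k$ states to mature types.

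(a) A dependent pair would give one such state $e$. A member of the pair other than $e$ would be a progenitor screened by $\{e\}$, contradicting (i).

(b) Suppose $\ell_c\in P_v$ and $c\notin\mathrm{ch}(v)$. Some set of at most two states meets all paths from $\mathrm{ch}(v)\cup\{c\}$ to mature types. It screens $v$, so it equals $\mathrm{ch}(v)$. Then $c$ is a progenitor screened by $\mathrm{ch}(v)$, and (i) gives $\mathrm{ch}(c)=\mathrm{ch}(v)$. The converse is immediate.

(c) If $P_v=P_w$, then (b) shows that $\mathrm{ch}(v)$ screens $w$. Apply (i). ∎

Call the spaces $P_v$ the *true planes*. Put $V_P=\{v:P_v=P\}$ and $s_P=|V_P|$, so that $\sum_Ps_P=N$. The *children of $P$* are the common children of the members of $V_P$.

### C. Two Consequences of Genericity

Substitute for $u_1,\dots,u_n$ rational linear forms in three new variables. Choose them to preserve the rank of every set of at most three forms taken from the $\ell_c$ and $\ell'_c$. This is possible because it is a nonempty Zariski-open condition. Proportionality of these forms, and their membership in a true plane, are then unchanged. We keep the same notation after substitution.

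Let $R$ be the ring of real formal power series in the three variables. The *order* of a series is its lowest degree, and its *leading form* is its part of that degree. Let $\mathfrak m^k$ denote the series of order at least $k$.

Let $J_{vw}$ be the partial derivative of $f_v$ in the argument belonging to $w$, evaluated at the series of the children of $v$. Put $J_{vw}=0$ if $w$ is not a child. Define a row vector indexed by $V$:

$$A=\rho\,(I-J)^{-1}.$$

By reachability, $A_v(0)=(\rho G)_v>0$. Define $A'$ in the same way.

For a true plane $P$ with children $a,b$, put $x=F_a$ and $y=F_b$, and let $z$ be one of the three variables that is not in $P$. Then $R=\mathbb R[[x,y,z]]$. Put $S_P=\mathbb R[[x,y]]$. Let $\partial_z$ be differentiation with $x,y$ fixed, and let $\partial_P$ be its constant-coefficient part. The linear forms annihilated by $\partial_P$ are exactly those in $P$.

**Lemma 2.** *The square matrix $\big(\partial_z^jA_v(0)\big)$, with $0\le j<s_P$ and $v\in V_P$, is invertible.*

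*Proof.* This is clear if $s_P=1$. Otherwise, by (ii), each $v\in V_P$ has a parent $r_v$. Let $e_v$ be the other child of $r_v$. If $\ell_{e_v}\in P$, Lemma 1(b) shows that $\{a,b\}$ screens $r_v$, contradicting (i). So $\ell_{e_v}\notin P$, and in particular the $r_v$ are distinct.

Restrict to the formal curve $x=y=0$, parametrized by $z$. On it, $F_v=0$ and $F_{e_v}=\kappa_vz+O(z^2)$ with $\kappa_v\ne0$, for each $v\in V_P$.

For $1\le j<s_P$, let $\theta_{v,j}$ be the coefficient of $f_{r_v}$ that multiplies $F_vF_{e_v}^j$. Vary these coefficients, keeping the others fixed. The terms being varied vanish on the curve. By uniqueness of solutions to Eq. 1, the restrictions of all the $F_w$ are unchanged, and hence so is the curve. The only effect of $\theta_{v,j}$ on the restricted matrix $J$ is the term $\theta_{v,j}F_{e_v}^j$ in $J_{r_vv}$. The coefficient of $z^j$ in the restricted $A_w$ is therefore

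$$\sum_{v\in V_P}\theta_{v,j}\,A_{r_v}(0)\,\kappa_v^j\,G_{vw}+\big(\text{a polynomial in the }\theta_{v,i}\text{ with }i<j\big).$$

The submatrix of $G$ indexed by $V_P$ is invertible. By Jacobi's identity, its determinant is the complementary principal minor of $I-p$ divided by $\det(I-p)$. That minor is nonzero because every principal submatrix of the nonnegative matrix $p$ has spectral radius below 1.

Rows $j=1,\dots,s_P-1$ can thus be given arbitrary values in succession, and row 0 is nonzero. The determinant is a nonzero polynomial in the $\theta_{v,j}$ over the field generated by $\rho$ and the other parameters. By genericity it does not vanish. ∎

Put $s=s_P$ and $\mathcal M_P=\sum_{v\in V_P}A_vS_P$. By Lemma 2, the matrix of coefficients of $1,z,\dots,z^{s-1}$ in the $A_v$ is invertible over $S_P$. Hence $\mathcal M_P$ contains an element of $z^j+z^sR$ for each $j<s$, and

$$R=\mathcal M_P+z^sR. \tag{2}$$

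Lemma 2 also lets us solve for $c_j\in R$ such that the operator

$$\Lambda_P=\partial_z^s+\sum_{j<s}c_j\partial_z^j$$

annihilates every $A_v$ with $v\in V_P$. It then annihilates $\mathcal M_P$. If $H\in\mathfrak m^d$ has degree-$d$ part $H_d$, then

$$\Lambda_PH=\partial_P^sH_d+(\text{terms of degree}>d-s). \tag{3}$$

The next lemma distinguishes a shared state from an accidental intersection of two planes.

**Lemma 3.** *Let $P\ne Q$ be true planes, and let $\ell\neq0$ lie in $P\cap Q$ in the original $n$ variables. Suppose some $H\in(S_P+\mathfrak m^3)\cap(S_Q+\mathfrak m^3)$ has as its linear part the image of $\ell$. Then $\ell$ is proportional to $\ell_e$ for a state $e$ of $\mathcal N$.*

*Proof.* Suppose not. Let $a,b$ be the children of $P$ and $c,d$ those of $Q$. Then

$$\ell=\alpha\ell_a+\beta\ell_b=\gamma\ell_c+\delta\ell_d$$

with all four coefficients nonzero. Since $P\cap Q$ is one-dimensional, we may rescale so that the coefficients lie in the field generated by the means. None of the four forms lies in both planes. So $a,b,c,d$ are distinct, and none belongs to $V_P\cup V_Q$.

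Let $q_w$ be the quadratic part of $F_w$. Let $h_v$ be the quadratic part of $f_v$, evaluated at the linear forms of its children. Eq. 1 gives $q_w=\sum_vG_{wv}h_v$ for progenitors, and $q_w=0$ for mature types.

The operator $\partial_P\partial_Q$ annihilates all quadratics in the forms of $P$ and all quadratics in the forms of $Q$. Comparing the two expressions for the quadratic part of $H$ gives

$$0=\partial_P\partial_Q(\alpha q_a+\beta q_b-\gamma q_c-\delta q_d)=\sum_v\mu_v\,\partial_P\partial_Qh_v .$$

Here $\mu=\sigma G$. The row vector $\sigma$ has entries $\alpha,\beta,-\gamma,-\delta$ at those of $a,b,c,d$ that are progenitors, and is zero elsewhere.

If $P_v\notin\{P,Q\}$, some form in $P_v$ is annihilated by neither $\partial_P$ nor $\partial_Q$, so $\partial_P\partial_Q$ does not annihilate its square. The quadratic coefficients of the $f_v$ are algebraically independent over the field generated by the means. Hence $\mu_v=0$ outside $V_P\cup V_Q$.

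Now use $\mu=\sigma+\mu p$. A state $w\in V_P\cup V_Q$ has $\sigma_w=0$ and has no parent in $V_P\cup V_Q$, so $\mu_w=0$ too. Thus $\mu=0$ and $\sigma=0$, which means that $a,b,c,d$ are all mature. The two expressions for $\ell$ then give a linear relation among four distinct variables $u_i$, a contradiction. ∎

### D. Comparing the Two Networks

Put

$$K=M/2\ \ge\ 2N(N+1),\qquad E=N^2K,\qquad \Omega=\prod_P\partial_P^{\,s_P}.$$

The operator $\Omega$ has order $N$. For each progenitor $w$ of $\mathcal N'$, let $U_w,Z_w$ be the series $F'$ of its two children. Consider the linear map

$$\Pi:\big((\varphi_w),(c_w),(c^*_v)\big)\longmapsto\sum_{w\in V'}A'_w\,\varphi_w(U_w,Z_w)+\sum_{w\in V'}c_wF'_w+\sum_{v\in V}c^*_vA_v \pmod{\mathfrak m^{M+1}}.$$

The $\varphi_w$ range over bivariate polynomials of degree at most $M$, and the $c_w,c^*_v$ over real numbers. Let $T$ be the image of $\Pi$, and let $\mathrm{in}(T)$ be the span of the leading forms of its nonzero elements. These two spaces have the same dimension.

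**Lemma 4.** *The space $T$ contains every $\mathcal M_P$ modulo $\mathfrak m^{M+1}$. Moreover $N'=N$, and*

$$\dim\ker\Pi\le E,\qquad \dim\Omega\big(\mathrm{in}(T)\big)\le E. \tag{4}$$

*Proof.* In characteristic zero, a derivation from a subfield of $\mathbb R$ into $\mathbb R$ extends to all of $\mathbb R$ (15). By genericity, there is therefore a derivation $\delta$ of $\mathbb R$ that vanishes on $\mathbb Q(\rho)$ and takes any prescribed values on $\theta$.

Apply $\delta$ to the coefficients in Eq. 1. The substitution in Section C was rational, so $\delta F_i=0$ for mature types. Solving the resulting linear system for the $\delta F_v$, in each network, gives

$$\delta\Phi=\sum_vA_v\,(\delta f_v)(F_a,F_b),\qquad \delta\Phi'=\sum_wA'_w\,(\delta f'_w)(U_w,Z_w)+\sum_w(\delta\rho'_w)F'_w,$$

where $a,b$ denote the children of $v$. These two series agree through degree $M$. The $\delta f_v$ are arbitrary polynomials of degree at most $M$ without constant term, and $T$ contains each $A_v$ by construction. This proves the first assertion.

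Since $\mathcal M_P$ meets $z^j+z^{s_P}R$ for every $j<s_P$, the space $\mathrm{in}(T)$ contains all forms $z^j\varphi(\ell_a,\ell_b)$ of degree at most $M$ with $j<s_P$. These span the kernel of $\partial_P^{s_P}$ in those degrees.

The sum of these kernels over $P$ is the kernel of $\Omega$. To see this, pair forms of degree $k$ with homogeneous constant-coefficient operators of order $k$. The annihilator of $\ker\partial_P^{s_P}$ consists of the multiples of $\partial_P^{s_P}$. The $\partial_P$ are pairwise nonproportional, so by unique factorization the common multiples are the multiples of $\Omega$.

Put $d_M=\binom{M+2}2$. The kernel of $\Omega$ in degrees at most $M$ has dimension

$$\binom{M+3}3-\binom{M-N+3}3=\sum_{j<N}\binom{M+2-j}2\ \ge\ Nd_M-(M+1)\binom N2\ \ge\ Nd_M+2N-E .$$

The last step uses $K\ge(N+3)/2$. The domain of $\Pi$ has dimension $N'd_M+N'+N$. Since $d_M>E$, we must have $N'=N$. Then

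$$Nd_M+2N-E\ \le\ \dim(\ker\Omega)_{\le M}\ \le\ \dim T\ \le\ Nd_M+2N,$$

which gives both bounds in Eq. 4. ∎

**Lemma 5.** *Let $L\ne0$ be a differential operator in two variables, with polynomial coefficients and order at most $N$. On polynomials of degree at most $K$, its rank exceeds $E$.*

*Proof.* Write $L=\sum c_{\beta\alpha}t^\beta\partial^\alpha$, and let $\varepsilon$ be the lexicographically largest difference $\beta-\alpha$ that occurs. Then $Lt^\gamma$ equals $q(\gamma)t^{\gamma+\varepsilon}$ plus lexicographically smaller monomials. Here $q$ is a polynomial of degree at most $N$, and it is nonzero because falling factorials are linearly independent.

By the Schwartz–Zippel bound (16), $q$ has at most $N(K+1)$ zeros in $\{0,\dots,K\}^2$. The monomials with $q(\gamma)\neq0$ have independent images. The rank is therefore at least

$$\binom{K+2}2-N(K+1)\ \ge\ (K+1)(N^2+1)\ >\ E.\qquad∎$$

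Put $k_0=\lfloor K/N\rfloor$, so that $k_0\ge2$.

**Lemma 6.** *For each $w\in V'$, the linear parts of $U_w$ and $Z_w$ span a true plane $P$, and*

$$U_w,\ Z_w,\ F'_w\ \in\ S_P+\mathfrak m^{k_0+1}. \tag{5}$$

*The set $W_P$ of progenitors of $\mathcal N'$ with plane $P$ has exactly $s_P$ members.*

*Proof.* Write $U,Z$ for $U_w,Z_w$, and $\xi,\eta$ for their linear parts. Both linear parts are nonzero.

*Step 1: $\xi$ and $\eta$ are independent.* Otherwise $Z-cU\in\mathfrak m^2$ for some $c$. The polynomials $t_1^i(t_2-ct_1)^j$ with $i+j\le M<i+2j$ then give $K(K+1)>E$ independent elements of $\ker\Pi$. This contradicts Eq. 4.

*Step 2: they span a true plane.* Since $A'_w(0)\ne0$, the space $\mathrm{in}(T)$ contains every polynomial in $\xi,\eta$ of degree at most $M$. If their span were not a true plane, each $\partial_P$ would act nontrivially on it. Then $\Omega$ would restrict to a nonzero operator of order $N$ on $\mathbb R[\xi,\eta]$, and Lemma 5 would contradict Eq. 4. Call this plane $P$ and put $s=s_P$.

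*Step 3: agreement to high order.* By the product and chain rules,

$$\Lambda_P\big(A'_w\,\varphi(U,Z)\big)=\sum_{|\alpha|\le s}\lambda_\alpha\,(\partial^\alpha\varphi)(U,Z), \tag{6}$$

where the $\lambda_\alpha\in R$ do not depend on $\varphi$, and

$$\lambda_{(s,0)}=A'_w(\partial_zU)^s,\qquad \lambda_{(0,s)}=A'_w(\partial_zZ)^s .$$

Let $\omega=\min_\alpha(\mathrm{ord}\,\lambda_\alpha-|\alpha|)$, which may be infinite. We claim that

$$\omega+s>K. \tag{7}$$

Suppose not. Let $L_0$ be the operator obtained from Eq. 6 by keeping only the $\alpha$ that attain the minimum, and replacing $\lambda_\alpha,U,Z$ by their leading forms. If $\varphi$ is homogeneous of degree $k\le K$, the series in Eq. 6 has order at least $k+\omega$, and its part of that degree is $L_0\varphi$.

By Eq. 2, we can subtract an element of $\mathcal M_P$ from $A'_w\varphi(U,Z)$ to obtain $H\in z^sR$. Then $H$ lies in $T$ modulo $\mathfrak m^{M+1}$, and $\Lambda_PH$ is the series in Eq. 6.

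Suppose $L_0\varphi\ne0$. The leading form $H_d$ of $H$ is divisible by $z^s$, so $\partial_P^sH_d\ne0$. Eq. 3 gives

$$d=k+\omega+s\le M,\qquad \partial_P^sH_d=L_0\varphi .$$

Thus $H_d\in\mathrm{in}(T)$. Writing $\Omega=\Omega_P\partial_P^s$, we conclude that $\Omega_PL_0$ maps all polynomials of degree at most $K$ into $\Omega(\mathrm{in}(T))$.

In the linear coordinates $\xi,\eta,z$, expand $L_0$ in powers of $z$. Its top coefficient $L_*$ is a nonzero operator in $\xi,\eta$ of order at most $s$. The coefficient of the same power of $z$ in $\Omega_PL_0\varphi$ is $\bar\Omega_PL_*\varphi$, where $\bar\Omega_P$ is the restriction of $\Omega_P$ to $\mathbb R[\xi,\eta]$. This restriction is nonzero, because each of its factors $\partial_Q$ has $Q\ne P$.

A product of nonzero differential operators with polynomial coefficients is nonzero, since principal symbols multiply. So Lemma 5 applies to $\bar\Omega_PL_*$, and the rank of $\Omega_PL_0$ exceeds $E$. This contradicts Eq. 4 and proves Eq. 7.

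Taking $\alpha=(s,0)$ in Eq. 7 gives $s\cdot\mathrm{ord}(\partial_zU)>K$. Hence $\mathrm{ord}(\partial_zU)>k_0$ and $U\in S_P+\mathfrak m^{k_0+1}$. The same holds for $Z$, and therefore for $F'_w=f'_w(U,Z)$.

*Step 4: multiplicities.* Restrict $\Pi$ to polynomials $\varphi_w$, $w\in W_P$, whose terms have degrees between $K$ and $M$. This domain has dimension $|W_P|\,\Delta$, where $\Delta=\sum_{d=K}^M(d+1)>E$.

By Eqs. 6 and 7, $\Lambda_P$ sends each resulting series to one of order greater than $M-s$. By Eq. 3, every leading form of degree $d\le M$ in the image is therefore annihilated by $\partial_P^s$. Such forms span at most $s(d+1)$ dimensions in degree $d$, and only degrees $d\ge K$ occur. So the image has dimension at most $s\Delta$.

Eq. 4 now gives $(|W_P|-s)\Delta\le E$, so $|W_P|\le s_P$. Both sides sum to $N$ over the true planes, so equality holds for every $P$. ∎

### E. Proof of Theorem 2

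Lemma 4 gives $N'=N$. For parts (a) and (b) we regard linear forms in the original $n$ variables, as the choice of substitution allows.

Let $P$ have children $a,b$, and let $C_P$ be the cone of nonnegative combinations of $\ell_a$ and $\ell_b$. An *exit* of $P$ is a state of $\mathcal N'$ outside $W_P$ that is a child of a member of $W_P$.

*Exits have true fate biases.* Let $e$ be an exit of $P$. If $e$ is mature, it is also a state of $\mathcal N$. Otherwise $e\in W_Q$ for some $Q\ne P$, and Eq. 5 shows that Lemma 3 applies to $F'_e$. In either case $\ell'_e$ is a multiple of $\ell_c$ for a unique state $c$ of $\mathcal N$. The multiple is positive because mean counts are nonnegative. By Lemma 1(b), $\ell'_e\in C_P$.

*Members of $W_P$ lie inside the cone.* The mean matrix of $\mathcal N'$ restricted to $W_P$ has spectral radius below 1. Summing its geometric series expresses each $\ell'_w$, $w\in W_P$, as a nonnegative combination of the forms of the exits. So these forms lie in $C_P$. Each of them is also a strictly positive combination of the forms of its two children, which are independent and lie in $C_P$. It therefore lies in the relative interior of $C_P$.

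*Exits correspond to children.* Let the exit $e$ of $P$ have the bias of $c$. If $e\in W_Q$, then $\ell_c$ is interior to $C_Q$, and Lemma 1(b) gives $c\in V_Q$. If $e$ is mature, so is $c$. In both cases $c\notin V_P$, so $c\in\{a,b\}$. The forms of the exits span $P$, because $W_P$ is nonempty and the children of any member span $P$. Hence both $a$ and $b$ occur.

*The isomorphism.* We have shown that each $c\in V_Q$ with a parent has a counterpart $c'\in W_Q$ with the same bias. If all members of $V_Q$ have parents, their counterparts have distinct biases and fill $W_Q$, by Lemma 6. Otherwise (ii) shows that $V_Q$ and $W_Q$ each have one member, and we match these. Together with the identity on mature types, this is a bijection that satisfies (b).

No two members of any $W_Q$ have the same bias, so the exits of $P$ are exactly $a'$ and $b'$. Thus $\{a',b'\}$ screens every $w\in W_P$. If $\mathcal N'$ satisfies (i), then $\mathrm{ch}(w)=\{a',b'\}$, which proves (a).

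*Offspring moments.* Let the progenitor $v$ have children $a,b$ and plane $Q$. Let a parent of $v$ have children $v,e$ and plane $P$. Then $P\ne Q$ by Lemma 1(c), and

$$S_P=\mathbb R[[F_v,F_e]],\qquad S_Q=\mathbb R[[F_v,F_b]].$$

The series $F_v,F_e,F_b$ have independent linear parts, so they are coordinates on $R$. By Eq. 5, $F'_{v'}$ lies in both $S_P$ and $S_Q$ modulo $\mathfrak m^{k_0+1}$. Hence $F'_{v'}\equiv g_v(F_v)$ for a polynomial $g_v$ without constant term, whose linear coefficient is positive by (b).

Substitute these congruences into $F'_{v'}=f'_{v'}(F'_{a'},F'_{b'})$. Since $F_a$ and $F_b$ have independent linear parts, this gives (c). ∎

### F. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Define a network $\mathcal L_N$ on three mature types. The progenitor $v_1$ has children 1 and 2. For $2\le k\le N$, the progenitor $v_k$ has children $v_{k-1}$ and the mature type congruent to $k+1$ modulo 3. Only $v_N$ is labeled, with weight 1. There are no shortcuts or twin splits, so $\mathcal L_N$ is reduced.

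Give $\mathcal L_{N-1}$ generic offspring distributions with full support on $\{0,\dots,M\}^2$. Its $N-1$ planes are distinct, so its operator $\Omega$ has order $N-1$ and annihilates all forms of degree at most $N-2$. By the duality argument in Lemma 4, each such form is a sum of forms $\varphi_v(\ell_a,\ell_b)$, one for each progenitor.

The derivative of $\Phi$ in the direction $(\varphi_v)$ is $\sum_vA_v\varphi_v(F_a,F_b)$, and $A_v(0)>0$. Its leading forms therefore include every nonzero form of degree 1 through $N-2$. So the map from parameters to clonal moments up to order $N-2$ has surjective derivative. The moments realized by $\mathcal L_{N-1}$ thus contain an open neighborhood $\mathcal O$ of the chosen moment vector.

Now add $v_N$. Give it a distribution with full support that is close to sending one cell to $v_{N-1}$ and none to its mature child. By continuity, the moments of $\mathcal L_N$ lie in $\mathcal O$, and they remain there on a neighborhood of these parameters. ∎

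*Proof of Corollary 4.* There are finitely many candidate graphs, and each realizes a compact set of moment vectors. By Theorem 2, the true vector has positive distance from the set of every incorrect graph with at most $N$ progenitors. By the law of the iterated logarithm, the empirical error is almost surely $o(B^{-1/3})$. For large $B$, the true graph is therefore retained and all those competitors are rejected. ∎
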